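# A Short Proof of Shifted Passivity for a Round-Rotor Synchronous Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khodabakhshloo, Ratnam and Petersen studied a round-rotor synchronous machine with constant field current and a resistive load. They proved that it is passive about an equilibrium, from injected current to bus voltage, if $L^2|i^s|^2\le 4Dr$. Here $i^s$ is the equilibrium stator current, $D$ is the damping, and $L$ and $r$ are the series inductance and resistance. We prove this theorem, including its strict version, with one differentiation, one scalar estimate and Ohm's law. No matrix inequality is needed, and output strict passivity follows even when the condition holds with equality. Their negative imaginary and droop control results follow from the same calculation. For unrestricted input currents and positive damping and resistance, with nonzero field current, we also find the exact condition for the largest possible output passivity index.

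## 1. Introduction

As renewable generation changes the composition of power grids, there is growing interest in properties that can be checked one device at a time. Passivity is such a property. A generator operates away from zero energy, so the relevant notion is passivity of the deviations from an operating point, known as shifted passivity.

The usual storage function for this purpose is the energy of the deviations (Jayawardhana et al., 2007). Caliskan and Tabuada (2014) used it to obtain generator stability conditions that compare the steady-state current with the damping and resistance. Monshizadeh et al. (2019) gave a general criterion for port-Hamiltonian systems. Ortega et al. (2018, Lemma 1 and Proposition 1) treated a voltage-driven permanent magnet motor, whose non-salient case has the same machine equations as ours. These analyses reduce the question to the positivity of a damping matrix.

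Khodabakhshloo et al. (2026a), cited below as KRP, consider a machine connected to a resistive load and a current source. Their central result, Theorem 3 of that paper, is the shifted passivity theorem stated in the abstract. Its proof expands the storage rate and the supply rate in trigonometric coordinates, subtracts them, and completes squares in the load terms. It then writes the remainder as a $3\times3$ quadratic form and applies a Schur complement. A later paper (Khodabakhshloo et al., 2026b) certifies further operating points through a Riccati equation, assuming a bound on the speed deviation.

In this note we keep the storage function of KRP and remove those steps. We drive the stator equation by the bus voltage, as in Ortega et al. (2018), so the load and the source never enter the differentiation. For a round rotor, the shift then adds a single inner product to the energy balance, and the hypothesis bounds it directly. The supply rate comes from Ohm's law at the end. The original proof is already elementary, and the gain is a shorter route to a slightly stronger conclusion.

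Section 2 fixes the definitions and Section 3 gives the model. Section 4 contains the results, with the main proof in Theorem 2. Section 5 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. Consider a system $\dot x=f(x,u)$, $y=g(x,u)$, with bounded, piecewise continuous inputs. Following Willems (1972), a *storage function* is a nonnegative function $V$ of the state. We require it to be continuously differentiable, with $V(0)=0$.

**Definition 1.** The system is *passive* if some storage function satisfies

$$\dot V\le u^\top y-\rho|y|^2 \tag{1}$$

along all trajectories, with $\rho=0$. It is *output strictly passive with index* $\rho$ if (1) holds with $\rho>0$.

**Definition 2** (Ghallab et al., 2025). The system is *nonlinear negative imaginary* (NNI) if some storage function satisfies

$$\dot V\le u^\top\dot y \tag{2}$$

along all trajectories.

For the machine, we call either property *strict* if a positive definite quadratic form in the speed and current deviations can be subtracted from the right-hand side. This is the strictness obtained in the proofs of KRP. We establish output strict passivity as well.

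## 3. Model of a Synchronous Machine Driven by Its Bus Voltage

We use the $dq$ model of KRP. The rotor is round, the field current is constant, the stator is balanced, and there are no damper windings or saturation. Let $\omega=\dot\theta$ be the rotor speed and $T_m$ the mechanical torque. Let $i$, $u$ and $y$ in $\mathbb R^2$ be the stator current, the injected current and the load-bus voltage. Then

$$
\begin{aligned}
\dot\delta&=\omega-\omega^s,\\
J\dot\omega&=-D\omega-\beta^\top i+T_m,\\
L\dot i&=-ri+L\omega Si+\omega\beta-y,\\
y&=R_L(i+u).
\end{aligned}\tag{3}
$$

Here $\delta$ is the angle relative to the source, and $J,L,R_L>0$ are the inertia, series inductance and load resistance. The damping $D$ and the stator and line resistance $r=R_s+R_l$ are nonnegative. The field enters through $\beta=(0,b)^\top$, and

$$S=\pm\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\text{so that}\qquad v^\top Sv=0,\quad |Sv|=|v|.$$

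Let $(\delta^s,\omega^s,i^s)$ be an equilibrium for constant inputs $(u^s,T_m^s)$, and let a tilde denote the deviation from it. Subtract the equilibrium equations from (3) and use $\omega i-\omega^si^s=\omega\tilde i+\tilde\omega i^s$. This gives the *shifted system*

$$
\begin{aligned}
\dot{\tilde\delta}&=\tilde\omega,\\
J\dot{\tilde\omega}&=-D\tilde\omega-\beta^\top\tilde i+\tilde T_m,\\
L\dot{\tilde i}&=-r\tilde i+L\omega S\tilde i+\tilde\omega(\beta+LSi^s)-\tilde y,\\
\tilde y&=R_L(\tilde i+\tilde u),
\end{aligned}\tag{4}
$$

where $\omega=\omega^s+\tilde\omega$. The equilibrium equations are not used again.

**Remark 1.** KRP use the source $u=I(\sin\delta,\cos\delta)^\top$. Theorems 1–4 hold for every input, and hence for this one. Equations (5) and (11) of KRP have opposite signs of $S$, and we cover both. Their equation (11) is printed without the factors $J$ and $L$ on the left. Their proof uses these factors, and we have restored them.

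## 4. Main Results

We treat the original system, the shifted system and the closed loop in turn. The first result is Theorems 1 and 2 of KRP. As in that paper, the NNI statements use a torque input defined as a power divided by a speed. This quotient requires nonzero speed. The supply rate in (2) is the power itself, and our inequalities hold for that power at every state.

**Theorem 1.** *Let $T_m=0$. Then (3) is passive from $u$ to $y$, and NNI from $u^\top y/\omega$ to $\theta$.*

*Proof.* The energy $H=\frac12J\omega^2+\frac12L|i|^2$ satisfies $\dot H=-D\omega^2-r|i|^2-i^\top y$. Since $i=y/R_L-u$, we have $\dot H\le u^\top y$. This is the supply rate in both claims, because $\dot\theta=\omega$. ∎

We now prove the main theorem, which contains Theorem 3 of KRP. Define the energy and the loss of the deviations by

$$V=\tfrac12J\tilde\omega^2+\tfrac12L|\tilde i|^2,\qquad P=D\tilde\omega^2+r|\tilde i|^2.$$

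**Theorem 2.** *Suppose that*

$$L^2|i^s|^2\le4Dr, \tag{5}$$

*and choose $\gamma\in[0,1]$ with $L|i^s|\le2\gamma\sqrt{Dr}$. Then every trajectory of (4) satisfies*

$$\dot V\le\tilde u^\top\tilde y+\tilde T_m\tilde\omega-\frac{|\tilde y|^2}{R_L}-(1-\gamma)P. \tag{6}$$

*In particular, for $\tilde T_m=0$ the shifted system is passive from $\tilde u$ to $\tilde y$, and output strictly passive with index $1/R_L$. If (5) is strict, it is also strictly passive.*

*Proof.* Differentiate $V$ along (4). The $\beta$ terms cancel and $\tilde i^\top S\tilde i=0$, so

$$\dot V=-P+L\tilde\omega\,\tilde i^\top Si^s-\tilde i^\top\tilde y+\tilde T_m\tilde\omega .$$

By the Cauchy–Schwarz inequality and $2ac\le a^2+c^2$,

$$L\tilde\omega\,\tilde i^\top Si^s\le2\gamma\sqrt{Dr}\,|\tilde\omega|\,|\tilde i|\le\gamma P.$$

Ohm's law $\tilde i=\tilde y/R_L-\tilde u$ gives

$$-\tilde i^\top\tilde y=\tilde u^\top\tilde y-|\tilde y|^2/R_L. \tag{7}$$

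These three lines prove (6). If (5) is strict, then $D,r>0$ and we can take $\gamma<1$, so $(1-\gamma)P$ is positive definite in $(\tilde\omega,\tilde i)$. ∎

**Remark 2.** The constant in (5) has a circuit interpretation when $r>0$. The shift inserts a voltage source $e=L\tilde\omega Si^s$ behind the resistance $r$. By the classical maximum power transfer law, this source can deliver at most $|e|^2/(4r)$. Condition (5) says that the mechanical loss $D\tilde\omega^2$ covers that amount.

**Remark 3.** For the source in Remark 1 with $I\ne0$, the strict inequality also detects the angle. The dissipation $|\tilde y|^2/R_L+(1-\gamma)P$ with $\gamma<1$ vanishes only if $\tilde\omega=0$ and $\tilde i=\tilde u=0$. Since $|\tilde u|=2|I\sin(\tilde\delta/2)|$, this occurs only at the equilibrium, with angles taken modulo $2\pi$.

Next we recover Theorem 4 of KRP. Consider the two torque inputs

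$$\tau_\pm=R_L\,\tilde u^\top(\tilde u\pm\tilde i)/\tilde\omega .$$

The input $\tau_+$ is the shifted port power $\tilde u^\top\tilde y$ divided by $\tilde\omega$. The input $\tau_-$ is the one printed in equation (16) of KRP.

**Theorem 3.** *Let $\tilde T_m=0$ and suppose that (5) holds. Then (4) is NNI from either input $\tau_\pm$ to $\tilde\delta$. It is strictly NNI if (5) is strict.*

*Proof.* By (6) and (7), $\dot V\le-\tilde i^\top\tilde y-(1-\gamma)P$. Moreover,

$$\tau_+\dot{\tilde\delta}+\tilde i^\top\tilde y=R_L|\tilde u+\tilde i|^2\ge0,\qquad
\tau_-\dot{\tilde\delta}+\tilde i^\top\tilde y=R_L\big(|\tilde u|^2+|\tilde i|^2\big)\ge0.$$

Hence $\dot V\le\tau_\pm\dot{\tilde\delta}-(1-\gamma)P$. ∎

Now connect a droop-based PI controller to the mechanical port in negative feedback:

$$\tilde T_m=-k_p\tilde\omega-k_i\tilde z,\qquad\dot{\tilde z}=\tilde\omega,\qquad k_p,k_i\ge0. \tag{8}$$

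The following result contains Theorem 5 of KRP, which assumes (5).

**Theorem 4.** *Suppose that $L^2|i^s|^2\le4(D+k_p)r$. Then the closed loop (4), (8) is output strictly passive from $\tilde u$ to $\tilde y$ with index $1/R_L$, and NNI from $\tau_\pm$ to $\tilde\delta$. The storage function is $V+\frac12k_i\tilde z^2$. If the hypothesis holds strictly, the closed loop is strictly passive and strictly NNI.*

*Proof.* The closed loop is (4) with damping $D+k_p$ and torque $-k_i\tilde z$. Apply (6) to it. The torque term is $-k_i\tilde z\tilde\omega=-\frac{d}{dt}\big(\frac12k_i\tilde z^2\big)$. Moving this term to the left gives (6) for the total storage function, with no torque term. This proves the passivity claims, and the NNI claims follow as in Theorem 3. ∎

This completes the proofs of the five theorems of KRP. We finish with a complement that is not needed for them.

For unrestricted inputs, no output passivity index can exceed $1/R_L$. Indeed, at the origin every storage function has zero gradient and $\tilde y=R_L\tilde u$, so (1) forces $\rho\le1/R_L$. We can decide exactly when this index is attained by giving the kinetic energy a weight. Weighting the storage functions of subsystems is a standard device (Moylan and Hill, 1978).

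**Theorem 5.** *Let $D,r>0$, $b\neq0$ and $\tilde T_m=0$, and put $\alpha=\beta+LSi^s$. The system (4), with unrestricted input $\tilde u$, is output strictly passive with index $1/R_L$ if and only if*

$$L^2|i^s|^2\le4Dr+\big(|\alpha|-|\beta|\big)^2. \tag{9}$$

*Proof.* Put

$$m=|\alpha||\beta|-\alpha^\top\beta,\qquad\kappa=|\alpha|/|\beta|,\qquad p=\alpha-\kappa\beta .$$

Expanding the inner products gives

$$|p|^2=2\kappa m,\qquad\alpha^\top p=\kappa m,\qquad\beta^\top p=-m.$$

Since $L|i^s|=|\alpha-\beta|$, condition (9) is equivalent to $m\le2Dr$. By (7), the stated property means that some storage function $W$ satisfies $\dot W\le-\tilde i^\top\tilde y$.

Suppose that $m\le2Dr$, and take $W=\frac12\kappa J\tilde\omega^2+\frac12L|\tilde i|^2$. Then

$$\dot W=-\kappa D\tilde\omega^2-r|\tilde i|^2+\tilde\omega\,p^\top\tilde i-\tilde i^\top\tilde y.$$

As $|p|\le2\sqrt{\kappa Dr}$, the estimate used in Theorem 2 shows that the first three terms have a nonpositive sum.

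Conversely, suppose that $m>2Dr$, which forces $\kappa>0$. Take $\tilde i=p$ and $\tilde\omega=m/D$, so that $\dot{\tilde\omega}=0$. Choose the constant input $\tilde u$ for which $\tilde y=-rp+L\omega Sp+\tilde\omega\alpha$, so that $\dot{\tilde i}=0$. Along this trajectory,

$$-\tilde i^\top\tilde y=r|p|^2-\tilde\omega\,\alpha^\top p=\frac{\kappa m}{D}\,(2Dr-m)$$

is a negative constant. Any $W$ with $\dot W\le-\tilde i^\top\tilde y$ would tend to $-\infty$, so it cannot be nonnegative. ∎

Condition (9) is therefore sufficient for passivity, and it is weaker than (5) whenever $|\alpha|\ne|\beta|$. Its necessity is proved only for the index $1/R_L$ and unrestricted inputs.

## 5. Conclusion and Future Work

For a round-rotor machine with constant field current, shifting the equilibrium adds one inner product to the energy balance. Bounding that term and applying Ohm's law proves the shifted passivity theorem of KRP under their condition (5). The same inequality gives their shifted NNI and droop control results. Under the assumptions of Theorem 5, a weighted version gives the exact condition for the index $1/R_L$. We have not determined the exact condition for plain passivity at a fixed load resistance, which is a natural next question.
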